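# SOLO: Optimizing Training Data Mixtures from Unseen-Task Feedback Without Ever Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

When an evaluation task is hidden from a model owner, the training mixture must be tuned from noisy scalar feedback. Existing guarantees for this setting retrain the model from its initial checkpoint in every round. A deployed model, however, is usually trained further, and it remembers the data used for earlier exploration. Can a single training run find the optimal mixture? We determine the minimax regret when the loss depends on the accumulated mixture. For convex losses over $n$ domains, we present **SOLO**, which never retrains and has regret $\mathrm{poly}(n,\log T)\sqrt T$. It needs neither smoothness nor gradients. Under the usual assumptions of Bayesian optimization, giving up retraining is costly for every algorithm. For the squared exponential kernel, the minimax regret rises from $T^{1/2+o(1)}$ to $T^{2/3+o(1)}$, and we determine the order of the $o(1)$ term for $n\ge4$. For Matérn kernels of smoothness $\nu$ and $n\ge3$, it becomes $\Theta(T/(\log T)^{\nu/(n-2)})$.

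## 1 Introduction

The best training mixture for a language model depends on how the model will be used. Often the owner cannot inspect that usage and sees only a rating. Chen et al. (2025) formalized this *unseen evaluation task* setting and proposed DUET, which applies Bayesian optimization (BO) to the mixing ratio.

Their analysis requires a fresh training run in every iteration. In their App. A.3, they ask whether one could keep training the previous model instead. They suspect that this works less well, because the model may retain unhelpful data from early rounds. The question matters because continued training is the only protocol in which all training compute goes into the final model.

The obstacle is that data can be diluted but cannot be removed. After $t$ batches, changing the accumulated mixture by a constant amount takes order $t$ further batches. A run of length $T$ can therefore visit only $O(\log T)$ well-separated mixtures, and it receives feedback only where it currently stands.

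This paper answers the question for learners whose loss is a function of the accumulated mixture. If all past batches have equal weight, the minimax regret is as follows, where $d=n-1$.

| Loss class | Retraining every round (known) | One run (this paper) |
|---|---|---|
| Convex | $\mathrm{poly}(n,\log T)\sqrt T$ | $\mathrm{poly}(n,\log T)\sqrt T$ |
| Squared exponential (SE) kernel | $T^{1/2+o(1)}$ | $T^{2/3+o(1)}$ |
| Matérn-$\nu$ kernel, $n\ge3$ | $T^{(\nu+d)/(2\nu+d)+o(1)}$ | $\Theta\big(T/(\log T)^{\nu/(n-2)}\big)$ |

The suspicion is thus correct under DUET's kernel assumption. Under convexity, retraining does not improve the exponent of $T$.

**Related works.** Online mixing methods (Albalak et al., 2023; Chen et al., 2024) adapt within one run, but they observe per-domain losses. Convexity of the mixing objective has been proved for sufficiently expressive models under cross-entropy or squared loss without covariate shift (Thudi et al., 2025).

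Algorithms for convex bandits (Agarwal et al., 2013; Fokkema et al., 2024; Bakhtiari et al., 2026) and kernelized bandits (Srinivas et al., 2010; Vakili et al., 2021) may query any point in any round. Together with the lower bounds of Scarlett et al. (2017), they give the middle column above. Bandits with movement costs (Koren et al., 2017) charge for a jump but still allow it.

The closest model is that of Berthet and Perchet (2017). They minimize a smooth convex function of the running average of actions, given noisy *gradients*. Running-average methods for nonsmooth functions (Nesterov and Shikhman, 2015; Cutkosky, 2019) also use gradients. Tang et al. (2021) study reward feedback that depends on a geometrically discounted average of actions. There, any mixture can be approached to polynomial accuracy in logarithmically many rounds.

Our contributions are:

- We give a deterministic single-run algorithm for bounded convex losses. It attains the optimal regret exponent $\max\{1/2,1-\gamma\}$ for every memory exponent $\gamma>0$ (Sec. 3 and 4.1).
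- We show that it preserves the learner's scaling exponent, up to $1/2$, when the true loss only converges to a convex function of the mixture (Sec. 4.1).
- We prove matching upper and lower bounds for SE and Matérn kernels (Sec. 4.2). The SE upper bound explores along a fractal set of mixtures.

## 2 Preliminaries

### 2.1 Loss classes

Let $\Delta\subset\mathbb R^n$ be the probability simplex, with $n\ge2$ and $d=n-1$. We write $|\cdot|$ for the $\ell_1$ norm, $\|\cdot\|$ for the Euclidean norm, and $\mathbb B$ for the Euclidean unit ball. Vector inequalities are coordinatewise.

The class $\mathcal F_{\rm cvx}$ consists of the continuous convex functions $\Delta\to[0,1]$. The classes $\mathcal F_{\rm SE}$ and $\mathcal F_\nu$ are the unit balls of the reproducing kernel Hilbert spaces (RKHS) on $\Delta$ of the SE and Matérn-$\nu$ kernels. These kernels have unit variance and a fixed length-scale $\ell$.

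### 2.2 Problem setting: Optimizing data mixtures in a single run

In round $t=1,\dots,T$, the owner chooses a ratio $r_t\in\Delta$ and trains on one more batch. The *accumulated mixture* is

$$x_t=t^{-\gamma}\sum_{t'=1}^t\big(t'^{\,\gamma}-(t'-1)^\gamma\big)\,r_{t'}.\tag{1}$$

The horizon $T\ge3$ and the *memory exponent* $\gamma>0$ are known. The case $\gamma=1$ gives all batches equal weight. Larger values favor recent batches, and smaller values favor early ones.

The owner then observes $y_t=f(x_t)+\xi_t$, where $f$ is unknown. Any fixed rule for selecting data within domains is absorbed into $f$. With $f^*=\min_\Delta f$, the regret is

$$R_T=\sum_{t=1}^T\big(f(x_t)-f^*\big).$$

Let $R_T^*(\mathcal F)$ be the minimax expected regret over $f\in\mathcal F$ under independent standard Gaussian noise. Retraining corresponds to replacing (1) by $x_t=r_t$.

At the population level, a learner that minimizes the weighted training loss of all past batches depends on its history only through $x_t$. Every $f$ can arise in this way: if domain $i$ emits only token $i$, the fitted unigram model is $x_t$ itself.

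For convex losses, we need only the following deterministic condition, for a known $\sigma\ge1$:

$$\Big|\sum_{t\in I}\xi_t\Big|\le\sigma\sqrt{|I|}\qquad\text{for every interval }I\subseteq\{1,\dots,T\}.\tag{2}$$

By a union bound, conditionally 1-sub-Gaussian noise satisfies (2) with $\sigma=3\sqrt{\log T}$, with probability at least $1-1/T$.

## 3 Optimizing Training Data Mixtures using SOLO

SOLO stands for **S**ingle-run **O**ptimization from **L**oss **O**bservations. Its outer level searches for a good direction in which to add data. Its inner level tests a proposed direction with a very small move. The proposals may vary widely while the model itself barely moves.

### 3.1 Reparameterization of the optimization problem

For nonzero $N\ge0$, write $[N]=N/|N|$. Given a target level $b$, define

$$F(N)=|N|\,\big(f([N])-b\big),\qquad F(0)=0.$$

For positive mixtures, let $D(x,x')=\log\max_i(x_i/x'_i)$. This is the classical Funk distance on the simplex.

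**Lemma 3.1.**

*(a) From $x_t=x$, the owner can reach $x_{t'}=x'$ at a later round $t'$ if and only if $D(x,x')\le\gamma\log(t'/t)$.*

*(b) Every run satisfies $|x_t-x_{t-1}|\le2\gamma\log\frac t{t-1}$.*

*(c) If $f\in\mathcal F_{\rm cvx}$ and $b\ge-1$, then $F$ is convex and positively homogeneous. For $N,z\ge0$,*

$$F(N+z)-F(N)\le F(z)\le2|z|.$$

The proof is in App. A.1. By (c), adding data in a direction $v$ with $F(v)\le0$ never increases $F$, wherever the run currently stands. Evidence against a direction therefore remains valid after the model has moved. If $|N|$ grows while $F(N)$ does not, the excess loss $F(N)/|N|$ falls. This dilution argument also underlies the running-average gradient methods cited above.

SOLO works in phases. Let $C_0$ be a sufficiently large absolute constant, and set

$$\beta=\min\{\gamma,\tfrac12\},\qquad p=\lceil C_0n(\log T)/\beta\rceil,$$

$$a=p^{-1},\qquad\Lambda=p^3,\qquad\delta=p^{-7},\qquad\eta=\Lambda\delta^2=p^{-11},\qquad\lambda=p^{-18}.$$

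Phase $k$ occupies the rounds $(t_k,t_{k+1}]$ and starts with loss gap at most $\varepsilon_k$, where

$$t_0=\lceil\sigma^2p^{90}\rceil,\qquad t_{k+1}=\Big\lceil\frac{t_k}{1-(a+10a^2)/\beta}\Big\rceil,\qquad\varepsilon_k=(1-a)^k.$$

Within phase $k$, we abbreviate

$$\varepsilon=\varepsilon_k,\qquad\theta=\varepsilon p^{-22},\qquad J=\lceil t_kp^{-22}\rceil,\qquad\zeta=\sigma/\sqrt J,\qquad\tau=t_{k+1}/\beta.$$

By Lemma 3.1(a), any move with $D\le1/\tau$ can be made in one round of the phase. By (2), holding a mixture for $J$ rounds and averaging the feedback estimates its loss to within $\zeta$.

### 3.2 Using guarded tests for the inner problem

Suppose that the current mixture is $[N]$ and that $0\le z\le2\lambda N$. The routine $\mathrm{Test}(N,z)$ decides whether adding $z$ raises $F$ by more than about $\theta$.

1. Hold $[N]$ for $J$ rounds.
2. Put $K=J+\lceil\tau|z|\rceil$. Play $[N+iz/K]$ for $i=1,\dots,K$, then hold $[N+z]$ for $J$ rounds. Abort as soon as the first $j$ rounds of this step satisfy $\sum(y_t-b-2\varepsilon)>\sigma\sqrt j$.
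3. Return HIGH if step 2 aborted, or if the estimate of $F(N+z)-F(N)$ from the two holds exceeds $\theta+4\zeta$. Otherwise return LOW.

A test is either *kept* or *undone*. To undo it, retrace the mixtures already played, splitting each increment $z/K$ into $P=\lceil2\lambda\tau/K\rceil$ equal parts. Undoing restores the mixture by adding more data. The vector $N$ is only a bookkeeping device.

Call $(N,b)$ *admissible* if $N>0$, $1\le|N|\le3/2$, $F(N)\le\varepsilon$, and $-1\le b\le f^*+\varepsilon$.

**Lemma 3.2.** *Assume (2), $f\in\mathcal F_{\rm cvx}$, and that $(N,b)$ is admissible. Then all moves above are feasible, and:*

*(a) HIGH implies $F(N+z)-F(N)>\theta$. LOW implies $F(N+z)-F(N)\le(1+\eta)\theta$.*

*(b) A kept test takes at most $4J+\tau|z|$ rounds. An undone test takes at most $6J+8\lambda\tau$ rounds.*

*(c) If step 2 lasts $j$ rounds, that step and its undoing incur regret at most $3P(3\varepsilon j+2\sigma\sqrt j+2)$.*

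The proof is in App. A.2. The abort rule controls the regret when the loss rises steeply along the move.

### 3.3 Using cutting planes for the outer problem

SOLO maintains an ellipsoid $E=w+A\mathbb B$ containing the good directions

$$G=\{v\in[0,1]^n:F(v)\le0\}.$$

It follows the center $w$ until that direction fails, as in the low-regret cutting-plane methods of Gollapudi et al. (2021). We use the standard shallow-cut lemma (Grötschel et al., 1988, Sec. 3.3). For a unit vector $e$, the set

$$\{w+Au:\|u\|\le1,\ \langle e,u\rangle\le1/(2n)\}$$

lies in an explicitly computable ellipsoid of volume at most $\exp(-c/n)\operatorname{vol}(E)$, where $c>0$ is absolute. To *cut along $e$* means to replace $E$ by that ellipsoid.

Suppose that

$$w_i\ge\|A^\top e_i\|/(2n)\qquad\text{for all }i,\tag{3}$$

where the $e_i$ are the coordinate vectors. Set $s=\lambda\min_i(N_i/w_i)$ and

$$z(u,j)=s(w+Au)\exp(-\Lambda\|u\|^2-j\eta).$$

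If the test of $z(0,0)=sw$ returns HIGH, we run the following routine, called Climb. Start at $(u,j)=(0,0)$. Test and undo the $2n$ vectors $z(u\pm\delta e_i,j+1)$. If one returns HIGH, move to its index pair and repeat. Otherwise return $u$.

**Lemma 3.3.** *Under (3) and the hypotheses of Lemma 3.2, Climb makes fewer than $p^{13}$ tests, each with $0\le z\le2\lambda N$. Its output satisfies $\|u\|\le1/p$. Moreover, every $u^*\in\mathbb B$ with $w+Au^*\in G$ satisfies*

$$\langle u,u^*\rangle<\|u\|^2.$$

The proof is in App. A.3. Obtaining separation from membership tests is a classical idea (Grötschel et al., 1988; Lee et al., 2018). Here we locally maximize the logarithm of a gauge function minus a quadratic. At the stopping point, every subgradient is close to a multiple of $u$, so $u$ itself supplies the cut.

### 3.4 Interleaving guarded tests and cutting planes

**Algorithm 1: SOLO**

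1. Play the uniform mixture for $\min\{t_0,T\}$ rounds.
2. For $k=0,1,\dots$, as long as $t_{k+1}\le T$:
   - Hold the current mixture $x$ for $J$ rounds to obtain an estimate $\hat f$. Set $b=\hat f-(1-3a)\varepsilon$, $N=x$ and $E=\sqrt n\,\mathbb B$.
   - While $|N|<1+a+8a^2$ and this phase has made fewer than $p^2$ cuts:
     - If (3) fails for some $i$, cut along $-A^\top e_i/\|A^\top e_i\|$.
     - Otherwise run $\mathrm{Test}(N,sw)$. On LOW, keep it and set $N\leftarrow N+sw$. On HIGH, undo it and run Climb. If Climb returns $u=0$, leave the loop; if not, cut along $u/\|u\|$.
   - Hold $[N]$ until round $t_{k+1}$.
3. Hold the current mixture until round $T$.

If a phase overruns or requests an invalid test, the algorithm holds its mixture for all remaining rounds. Under (2), this never happens.

## 4 Theoretical Analysis

### 4.1 Convergence analysis of SOLO using cumulative regret

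**Theorem 4.1.** *Let $\gamma>0$. For every $f\in\mathcal F_{\rm cvx}$ and every noise sequence satisfying (2), SOLO guarantees*

$$R_T\le\sigma p^{54}\,T^{1-\beta},\qquad f(x_T)-f^*\le\sigma p^{46}\,T^{-\beta}.$$

*Conversely, $R_T^*(\mathcal F_{\rm cvx})\ge cT^{1-\beta}$ for an absolute constant $c>0$. Hence, for fixed $\gamma$, the minimax regret is $T^{\max\{1/2,\,1-\gamma\}}$ up to a factor polynomial in $n$ and $\log T$.*

The proof is in App. A.4. It shows that undone tests use only an $O(a)$ fraction of each phase.

Condition (2) also covers systematic error, such as the finite-sample error of the learner.

**Corollary 4.2.** *Let $\gamma\ge1/2$ and $f\in\mathcal F_{\rm cvx}$. Suppose that the true loss $\mathcal L_t$ of the round-$t$ model satisfies $|\mathcal L_t-f(x_t)|\le Bt^{-\alpha}$, for known $B$ and $\alpha\in(0,1/2]$. The discrepancy may depend arbitrarily on the training history. If the feedback is $\mathcal L_t$ plus conditionally 1-sub-Gaussian noise, then with probability at least $1-1/T$, SOLO achieves*

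$$\mathcal L_T-f^*\le(1+B)\,p^{47}\,T^{-\alpha}.$$

Indeed, $\sum_{t\in I}t^{-\alpha}\le2T^{1/2-\alpha}\sqrt{|I|}$, so Theorem 4.1 applies with $\sigma=3\sqrt{\log T}+2BT^{1/2-\alpha}$. The exponent $\alpha$ is the one guaranteed to an owner who knows the optimal mixture from the start.

### 4.2 The price of not retraining in Bayesian optimization

In this subsection, constants may depend on $n$, $\gamma$ and the kernel, and $T$ is sufficiently large.

**Theorem 4.3.** *Let $\gamma\ge1$. For every $n\ge2$, we have $R_T^*(\mathcal F_{\rm SE})=T^{2/3+o(1)}$. For $n\ge4$, more precisely,*

$$R_T^*(\mathcal F_{\rm SE})=T^{2/3}\exp\left(\Theta\left(\Big(\frac{\log T}{\log\log T}\Big)^{\frac{n-2}{n-1}}\right)\right).$$

**Theorem 4.4.** *Let $\gamma>0$, $\nu>0$ and $n\ge3$. Then*

$$R_T^*(\mathcal F_\nu)=\Theta\left(\frac{T}{(\log T)^{\nu/(n-2)}}\right).$$

*The lower bound holds even with noiseless feedback.*

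The lower bounds are proved in App. B and the upper bounds in App. C. For SE losses, crossing between two valleys at time $t$ costs order $t$ regret, so an algorithm must commit early. For Matérn losses, a narrow valley can hide in the gaps left by any path of length $O(\log T)$.

## 5 Practical considerations

SOLO needs no evaluation data, per-domain losses, proxy models or saved checkpoints. It uses polynomially many real-arithmetic operations. Its constants were chosen to simplify the proof and are far too large for direct use.

The results do bear on the choice of surrogate. A bounded RKHS norm supports fast optimization with retraining, but much of that guarantee is lost in a single run, whatever acquisition function is used. Convexity survives because data drawn from an optimal mixture helps at every suboptimal state of the run.

## 6 Conclusion and Limitations

We determined the cost of tuning a data mixture without retraining. The $\sqrt T$ regret rate is preserved for convex losses exactly when $\gamma\ge1/2$. The regret exponent rises to $2/3$ for SE losses, and convergence becomes logarithmic for Matérn losses.

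Our model assumes a known memory law, and it allows further effects of data order only through the error term in Corollary 4.2. We have not determined the optimal dependence on $n$ in Theorem 4.1, or the subpolynomial factor in Theorem 4.3 for $n\le3$. We report no experiments.

## A Proofs for convex losses

### A.1 Proof of Lemma 3.1

By (1), the possible values of $t'^{\,\gamma}x_{t'}-t^\gamma x_t$ are exactly the nonnegative vectors of mass $t'^{\,\gamma}-t^\gamma$. This proves (a).

For (b), write $x_t-x_{t-1}=\alpha_t(r_t-x_{t-1})$, where $\alpha_t=1-(1-1/t)^\gamma\le\gamma\log\frac t{t-1}$.

For (c), $F$ is the perspective of $f-b$. It is therefore convex and positively homogeneous, hence subadditive. The last inequality follows from $f-b\le2$. ∎

### A.2 Proof of Lemma 3.2

We first record bounds on the schedule, for all $k$ with $t_k\le T$. Since $a/\beta$ is small and $\beta\le1/2$,

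$$(1-a)^{-2}\le\frac{t_{k+1}}{t_k}\le2,\qquad\frac a\beta\le\log\frac{t_{k+1}}{t_k}\le\frac a\beta+\frac{15a^2}{\beta^2}.$$

There are thus at most $\beta(\log T)/a\le p^2$ phases. Each raises $\log(\varepsilon_kt_k^\beta)$ by at most $15a^2/\beta$, for a total of at most $15a\log T\le\log2$. Hence

$$\sqrt{t_0/t_k}\le\varepsilon_k\le2(t_0/t_k)^\beta.\tag{4}$$

Substituting the parameters gives

$$\theta\ge1/T,\qquad\zeta\le\varepsilon p^{-34}\le\eta\theta/8,\qquad J\le\tau p^{-22},\qquad P\le1+4p^4/\beta\le p^5.\tag{5}$$

**Feasibility.** For $M\ge N$ and $v\ge0$,

$$D([M],[M+v])\le|v|,\qquad D([M+v],[M])\le\max_i(v_i/N_i).$$

An outbound move has $v=z/K$, so its distance is at most $|z|/K\le1/\tau$. A return move has $v=z/(KP)$, so its distance is at most $2\lambda/(KP)\le1/\tau$.

**(a)** Without an abort, the estimate has error at most $4\zeta$, and both claims follow from (5).

After an abort, (2) shows that some played point $[N+\mu z]$, with $0<\mu\le1$, has loss above $b+2\varepsilon$. Thus $F(N+\mu z)>2\varepsilon\ge F(N)+\varepsilon$. Convexity gives $F(N+z)-F(N)>\varepsilon/\mu>\theta$.

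**(b)** A kept test takes $2J+K$ rounds. Undoing adds at most $KP\le K+2\lambda\tau$ rounds. The claims follow from $K\le J+1+\tau|z|$ and $|z|\le3\lambda$.

**(c)** The abort condition failed after $j-1$ rounds. By (2), those rounds satisfy $\sum(f(x_t)-b-2\varepsilon)\le2\sigma\sqrt j$. Since $b\le f^*+\varepsilon$, step 2 has regret at most $3\varepsilon j+2\sigma\sqrt j+1$.

Each return point lies on the segment between two consecutive outbound points, counting $[N]$ as the first. By convexity, its loss gap is at most the sum of their gaps. The return therefore costs at most $2P$ times the regret of step 2, plus $P$. ∎

### A.3 Proof of Lemma 3.3

By (3), $\|u\|\le1/(4n)$ implies $w/2\le w+Au\le3w/2$. For such $u$, the vector $z(u,j)$ is a valid test vector. If its test returns HIGH, Lemmas 3.1(c) and 3.2(a) give

$$\theta<2|z(u,j)|\le\exp(-\Lambda\|u\|^2-j\eta).$$

Hence $\Lambda\|u\|^2+j\eta\le\log T\le p$, so $\|u\|\le1/p$ and $j\le p^{12}$. All neighbors of $u$ again have norm at most $1/(4n)$. By induction, every test is valid, and there are at most $2n(p^{12}+1)<p^{13}$ of them.

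Consider the convex set and its gauge

$$\mathcal C=\{z\ge0:F(N+z)\le F(N)+\theta\},\qquad\psi(z)=\inf\{\mu>0:z/\mu\in\mathcal C\}.$$

The set $\mathcal C$ contains every $z\ge0$ with $|z|\le\theta/2$. So $\psi$ is finite, convex and positively homogeneous on the orthant. It has three further properties:

- HIGH implies $z\notin\mathcal C$, so $\psi(z)\ge1$.
- LOW implies $z/(1+\eta)\in\mathcal C$ by convexity of $F$, so $\psi(z)\le1+\eta$.
- If $v\in G$, every positive multiple of $v$ lies in $\mathcal C$ by Lemma 3.1(c), so $\psi(v)=0$.

Put $\varphi(u)=\psi(s(w+Au))$ on the convex set $\{u:w+Au\ge0\}$. The final pair $(u,j)$ returned HIGH and all its successors returned LOW. Since $\eta=\Lambda\delta^2$,

$$\frac{\varphi(u\pm\delta e_i)}{\varphi(u)}\le\exp(\pm2\Lambda\delta u_i+3\Lambda\delta^2)\le1\pm2\Lambda\delta u_i+3\Lambda\delta^2+\Lambda^2\delta^2.$$

The second inequality holds because the exponent has absolute value at most $\Lambda\delta\le1$.

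The point $u$ is interior to the domain, so $\varphi$ has a subgradient $g$ there. Using $\varphi(u\pm\delta e_i)\ge\varphi(u)\pm\delta g_i$ with both signs,

$$\big|g_i/\varphi(u)-2\Lambda u_i\big|\le3\Lambda\delta+\Lambda^2\delta\le2/p.$$

Thus $\|g/\varphi(u)-2\Lambda u\|\le1/4$. For $u^*$ as in the statement, $\varphi(u^*)=0$, which gives $\langle g/\varphi(u),u^*-u\rangle\le-1$. Since $\|u^*-u\|\le2$, we conclude that $2\Lambda\langle u,u^*-u\rangle\le-1/2$. ∎

### A.4 Proof of Theorem 4.1

If $T<t_0$, the upper bounds are trivial. Otherwise, we show by induction that phase $k$ starts from a mixture $x$ with

$$f(x)-f^*\le\varepsilon_k,\qquad\min_ix_i\ge\frac{t_0}{nt_k}.\tag{6}$$

This holds for $k=0$. Assume that it holds for $k$.

**Step 1. Admissibility.** The choice of $b$ gives $|F(x)-(1-3a)\varepsilon|\le\zeta$. In particular,

$$(1-4a)\varepsilon\le F(x)\le(1-2a)\varepsilon,\qquad-1\le b\le f^*+\varepsilon.$$

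A kept step adds mass at most $\lambda|N|\le a^2$. So $N\ge x$ and $|N|\le1+a+9a^2$ throughout the phase. Since $t_{k+1}/t_k\ge1+2a$, the second part of (6) is preserved.

Each kept step multiplies some coordinate of $N$ by $1+\lambda$. All coordinates stay in $[1/(nT),2]$. The number of kept steps is therefore at most $n\log(2nT)/\log(1+\lambda)\le p^{19}$. By induction over these steps and Lemma 3.2(a),

$$F(N)\le F(x)+2\theta p^{19}\le F(x)+a^2\varepsilon\le\varepsilon.\tag{7}$$

Hence $(N,b)$ is always admissible. Since $|N|\ge1$ and $F(x)>0$, we also have $f([N])\le f(x)+a^2\varepsilon$.

**Step 2. The phase finishes on time.** There are at most $p^2$ calls to Climb, and so at most $p^{15}$ undone tests. By Lemma 3.2(b) and (5), the number of rounds used is at most

$$J+4Jp^{19}+\tau(a+9a^2)+p^{15}(6J+8\lambda\tau)\le\tau(a+9a^2+13a^3).$$

This is at most $\tau(a+10a^2)\le t_{k+1}-t_k$.

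**Step 3. The gap contracts.** If $f(x)-f^*\le(1-2a)\varepsilon$, Step 1 already gives a final gap of at most $(1-a)\varepsilon$.

Otherwise, $b-f^*\ge a\varepsilon-\zeta\ge a\varepsilon/2$. Let $x^*$ minimize $f$. By Lemma 3.1(c), $G$ contains the cube $x^*/2+[0,a\varepsilon/(8n)]^n$, whose side is at least $1/T$.

Every cut preserves $G\subseteq E$. For a cut caused by failure of (3), this follows from $v_i\ge0$ on $G$. For a cut returned by Climb, it follows from Lemma 3.3, which also excludes $u=0$. After $p^2$ cuts, we would have

$$T^{-n}\le\operatorname{vol}(E)\le(2\sqrt n)^n\exp(-cp^2/n),$$

which is false for large $C_0$.

The loop therefore ends with $|N|\ge1+a+8a^2$, so $1-1/|N|\ge a+6a^2$. By (7),

$$\begin{aligned}f([N])-f^*&\le f(x)-f^*-F(x)\big(1-1/|N|\big)+a^2\varepsilon\\&\le\varepsilon\big(1-(1-4a)(a+6a^2)+a^2\big)\le(1-a)\varepsilon.\end{aligned}$$

This proves (6). The last $t_k\le T$ is at least $T/2$, so (4) gives the bound on $f(x_T)-f^*$.

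**Step 4. Regret.** A phase has at most $p^{20}$ tests and lasts at most $t_k$ rounds. Each round spent holding $[N]$ costs at most $2\varepsilon$. By Lemma 3.2(c) and Cauchy–Schwarz, the phase has regret at most

$$2\varepsilon t_k+3p^5\big(3\varepsilon t_k+2\sigma p^{10}\sqrt{t_k}+2p^{20}\big)\le p^6\varepsilon t_k.$$

Here we used $\varepsilon t_k\ge\sigma p^{45}\sqrt{t_k}$, from (4). Adding the initial rounds, all phases and the final hold gives

$$R_T\le t_0+2p^8t_0^\beta T^{1-\beta}+\sigma p^{46}T^{1-\beta}\le\sigma p^{54}T^{1-\beta}.$$

**Step 5. Lower bound.** The first mixture is chosen without feedback. So one of the losses $\langle e_1,x\rangle$ and $1-\langle e_1,x\rangle$ has expected first-round value at least $1/2$. Both have minimum zero, and (1) gives $f(x_t)\ge t^{-\gamma}f(x_1)$. This forces regret at least $T^{1-\gamma}/2$.

Next take $f_\pm(x)=\frac12\pm(\langle e_1,x\rangle-\frac12)/(2\sqrt T)$. The two transcript laws have KL divergence at most $1/8$, and hence total variation distance at most $1/4$. On every trajectory, the two regrets sum to $\sqrt T/2$. One of the expected regrets is therefore at least $3\sqrt T/16$. ∎

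## B Lower bounds for kernel classes

Auxiliary notation in App. B and C is independent of Sec. 3.

### B.1 Standard facts and a grid of cells

Identify the affine hull of $\Delta$ isometrically with $\mathbb R^d$, with the barycenter at the origin. Then $[-2\varrho,2\varrho]^d\subset\Delta\subset[-1,1]^d$ for some $\varrho>0$. Write $\|\cdot\|_\kappa$ for the RKHS norm and $\mathsf T_m$ for the Chebyshev polynomial of degree $m$.

**SE kernel.** Put $g(x)=\exp(-\|x\|^2/(2\ell^2))$. The functions $g(x)x^\alpha/(\ell^{|\alpha|}\sqrt{\alpha!})$, over multi-indices $\alpha$, form an orthonormal basis of the RKHS (Steinwart et al., 2006). This has two consequences for $m\ge2$.

- Each $f\in\mathcal F_{\rm SE}$ extends to $\mathbb C^d$ with $|f(z)|\le\exp(\|z\|^2/\ell^2)$. By Cauchy's estimates, $f$ is $C$-Lipschitz on $\Delta$ and lies within $(C/\sqrt m)^m$ of a polynomial of degree less than $m$.
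- A polynomial $Q$ of degree at most $m$ has coefficients bounded by $C^m\sup_{[-1,1]^d}|Q|$. Hence $\|gQ\|_\kappa\le e^{Cm\log m}\sup_{[-1,1]^d}|Q|$.

**Matérn kernel.** The RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm (Wendland, 2005). A fixed smooth bump, rescaled to width $h\le1$, has norm at most $Ch^{-\nu}$. By Sobolev embedding and Jackson's theorem, members of $\mathcal F_\nu$ are uniformly Hölder continuous and lie within $Cm^{-\nu}$ of polynomials of degree $m$.

**Cells.** Let $Z$ consist of $q\ge32$ equally spaced points spanning $[-\varrho,\varrho]$, and put $h=\varrho/(2q)$. The cells

$$B_z=\{x:\|x-z\|_\infty<h\},\qquad z\in Z^d,$$

lie in $\Delta$ and are at least $2h$ apart. By Lemma 3.1(b),

$$\text{rounds }t,\dots,t'\text{ visit at most }1+Cq\log(t'/t)\text{ cells.}\tag{8}$$

### B.2 Proof of the lower bound in Theorem 4.4

Take $q=\lceil C'(\log T)^{1/(d-1)}\rceil$ with $C'$ large. By (8), every run visits at most half of the cells. So under the loss $f=0$, some cell $B_z$ is missed with probability at least $1/2$.

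Let $f_z\in\mathcal F_\nu$ be a negative bump of depth $ch^\nu$ supported in $B_z$. The runs under $0$ and $f_z$ have the same law until they enter $B_z$. The expected regret under $f_z$ is thus at least $ch^\nu T/2$. ∎

### B.3 Proof of the lower bound in Theorem 4.3

**Step 1. A loss with a valley in every cell.** Define

$$\omega(s)=\prod_{s'\in Z}(s-s'),\qquad Q_0(x)=\sum_{i=1}^d\omega(x_i)^2,\qquad f_0=\frac{gQ_0}{2\|gQ_0\|_\kappa}.$$

Then $0\le f_0\le1/2$, $f_0$ vanishes on $Z^d$, and $f_0\ge e^{-Cq\log q}Q_0$ on $\Delta$. A point outside all cells has a coordinate at distance at least $h$ from $Z$. At such a point, $Q_0\ge h^{2q}$.

**Step 2. A perturbation that deepens one valley.** Put $m=q^d$ and take the standard needle polynomial

$$U(s)=\frac{\mathsf T_m(1+(h^2-s^2)/4)}{\mathsf T_m(1+h^2/4)}.$$

It satisfies $U(0)=1$ and $|U|\le1$ on $[-2,2]$. Also, $|U(s)|\le2e^{-mh/2}$ for $h\le|s|\le2$. Let $l_s$ be the Lagrange basis polynomial of the node $s\in Z$, and set

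$$\psi_z(x)=\frac{g(x)}{g(z)}\prod_{i=1}^dl_{z_i}(x_i)^2\,U(x_i-z_i).$$

Then $\psi_z(z)=1$. Each squared Lagrange factor is at most $(2/h)^{2q}$ on $[-1,1]$, so $\|\psi_z\|_\kappa\le\exp(Cq^d\log q)$.

If $x\notin B_z$, some coordinate has $|x_i-z_i|\ge h$. For this coordinate, $l_{z_i}(x_i)^2\le h^{-2q}\omega(x_i)^2$ and the decay bound on $U$ applies.

Put $M=\exp(C_1q\log q)$ and $L=c_1q^{d-1}$, with $C_1$ large and $c_1$ small. We have shown that, on $\Delta$,

$$f_0\ge1/M\text{ outside all cells},\qquad|\psi_z|\le M,\qquad|\psi_z|\le Me^{-L}f_0\text{ outside }B_z.\tag{9}$$

**Step 3. Low regret forces early commitment.** Suppose that an algorithm has expected regret at most $R\ge1$ on all of $\mathcal F_{\rm SE}$. Under $f_0$, its regret is at most $8R$ with probability at least $7/8$. On this event, it spends at most $8MR$ rounds outside the cells.

Put $\tau=\lceil C_2MqR\rceil$ with $C_2$ large. After round $\tau$, each move has length at most $2\gamma/\tau$. Passing between two cells would then take at least $h\tau/\gamma-1>8MR$ rounds outside all cells. So at most one cell is visited from round $\tau$ onward.

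By (8), the rounds $t\ge\tau e^{-L}$ visit at most $2+CqL\le q^d/8$ cells. Averaging over cells gives a $z$ for which the event

$$\mathcal A=\Big\{\sum_tf_0(x_t)\le8R,\ \text{ and }x_t\notin B_z\text{ for all }t\ge\tau e^{-L}\Big\}$$

has probability at least $(7/8)^2>3/4$ under $f_0$. On $\mathcal A$, (9) gives

$$\sum_t\psi_z(x_t)^2\le M^2\tau e^{-L}+8M^2e^{-2L}R\le R/\Gamma,\qquad\text{where }\Gamma=\frac{e^L}{C_3M^3q}.$$

**Step 4. Change of measure.** Choose

$$R=\tfrac15T^{2/3}\Gamma^{1/3},\qquad\varepsilon=5R/T,\qquad f_z=f_0-\varepsilon\psi_z.$$

Assume that $q^d\log q\le c\log T$ for a small constant $c$. For large $T$, we then have $R\ge1$, $\tau\le T/2$, $\varepsilon M\le1$ and $f_z\in\mathcal F_{\rm SE}$.

Stop the interaction just before the observation that would make $\sum_t(f_0-f_z)(x_t)^2$ exceed $1/4$. The stopped transcripts under $f_0$ and $f_z$ have KL divergence at most $1/8$, and hence total variation distance at most $1/4$.

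On $\mathcal A$, the full sum is at most $\varepsilon^2R/\Gamma=1/5$, so no stopping occurs. Therefore $\mathcal A$ has probability at least $1/2$ under $f_z$.

By (9), $f_z\ge0$ outside $B_z$, whereas $f_z(z)=-\varepsilon$. The expected regret under $f_z$ is thus at least $\varepsilon T/4>R$, a contradiction. We conclude that

$$R_T^*(\mathcal F_{\rm SE})\ge T^{2/3}\exp\big(cq^{d-1}-Cq\log q\big).$$

Taking $q=32$ gives $\Omega(T^{2/3})$ for every $d\ge1$. For $d\ge3$, taking $q=\lfloor c'(\log T/\log\log T)^{1/d}\rfloor$ gives the refined bound. ∎

## C Upper bounds for kernel classes

### C.1 An interpolation grid with a short tour

For $s\in[-1,1]^d$, put $u_i=(1+s_i)/2$ and define the stick-breaking map

$$\Phi(s)_i=u_i\prod_{i'<i}(1-u_{i'})\quad(i\le d),\qquad\Phi(s)_n=\prod_{i'\le d}(1-u_{i'}).$$

It maps the cube onto $\Delta$ and is affine in each variable. The next construction draws on the classical fact that very thin polynomial Julia sets can have positive logarithmic capacity.

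**Lemma C.1.** *Let $q\ge2$ and $j\ge0$ be integers, and let $m=q2^j$. There is a set $S\subset(-1,1)$ of $m$ points such that:*

*(a) Polynomial interpolation on $S$ has Lebesgue constant at most $m^34^{dm/q}$ on $[-1,1]$.*

*(b) The points of $\Phi(S^d)$ can be ordered so that the sum of successive Funk distances is at most $C(q^{d-1}+\log q)$.*

*For $j=0$, the set $S$ consists of the zeros of $\mathsf T_q$.*

*Proof.* Put $H=4^d$ and $\pi_H(s)=\frac H2(2s^2-1)$. On $[-1,1]$, this polynomial has two inverse branches. They are $1/H$-Lipschitz and have disjoint images inside $[-\sqrt3/2,\sqrt3/2]$.

The zero set $Y$ of the $j$-fold iterate $\pi_H^{\circ j}$ therefore has $2^j$ points in that interval. For every $i\ge0$, it is covered by $2^i$ intervals of length $2H^{-i}$. So its covering number at scale $\rho$ is at most $C\max\{1,\rho^{-1/(2d)}\}$.

Let $S$ be the zero set of $W=\pi_H^{\circ j}\circ\mathsf T_q$. It has $m$ points.

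**(a)** Since $|\pi_H(s)|\le H\max\{1,s^2\}$, induction gives $|W|\le H^{2^j}$ on $[-1,1]$. At a point $s_0\in S$, we have $|\mathsf T_q(s_0)|\le\sqrt3/2$, so

$$|W'(s_0)|\ge|\mathsf T_q'(s_0)|\ge q/2\ge1.$$

By the mean value theorem and Markov's inequality, the Lagrange polynomial $W(s)/((s-s_0)W'(s_0))$ is bounded by $m^2H^{2^j}$. Summing over $S$ proves (a).

**(b)** Use the coordinates $v_i=\log(u_i/(1-u_i))$. Both $\log u_i$ and $\log(1-u_i)$ are 1-Lipschitz in $v_i$. Hence $D(\Phi(s),\Phi(s'))\le|v-v'|$.

Write a point of $S$ as $\cos\vartheta$, so that $v=2\log\cot(\vartheta/2)$ and $|dv/d\vartheta|=2/\sin\vartheta$. The set $S$ splits into $q$ clusters, where cluster $k$ satisfies

$$q\vartheta\in(k-1)\pi+[\pi/6,5\pi/6].$$

By symmetry, it suffices to consider $k\le(q+1)/2$. On this interval, $\sin\vartheta\ge ck/q$, and $\vartheta$ is a $(2/q)$-Lipschitz function of $\cos q\vartheta$. In the coordinate $v$, cluster $k$ is thus a $(C/k)$-Lipschitz image of $Y$. It lies in $|v|\le C\log(2q/k)$.

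Let $\mathcal N(\rho)$ be the covering number of $S$ in the coordinate $v$. For $\rho\le1/q$, cover each cluster separately. For $1/q\le\rho\le1$, cover the clusters with $k\le1/\rho$ separately, and cover the whole interval containing the others. This gives

$$\mathcal N(\rho)\le\begin{cases}Cq\,(q\rho)^{-1/(2d)},&\rho\le1/q,\\C\rho^{-1}\log(2q\rho),&1/q\le\rho\le1.\end{cases}$$

For $d=1$, visiting the points in increasing order costs $O(\log q)$.

For $d\ge2$, take nets of the product set at the scales $\rho=1,\frac12,\frac14,\dots$, until all points are included. Join each net point to a nearest point of the preceding net, and connect the first net by a path. The resulting connected graph has length at most

$$C\log^{d+1}(2q)+C\sum_\rho\rho\,\mathcal N(\rho)^d.$$

The sum is at most

$$Cq^{d-1}\Big(\sum_{\rho\le1/q}(q\rho)^{1/2}+\sum_{\rho>1/q}(q\rho)^{1-d}\log^d(2q\rho)\Big)\le Cq^{d-1}.$$

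A depth-first traversal of a spanning tree gives the required order. ∎

### C.2 Proof of the upper bounds in Theorems 4.3 and 4.4

Start at the first point of the tour in Lemma C.1. Visit all its points in order, holding each for $J$ rounds. By Lemma 3.1(a), a move of Funk distance $D$ followed by a hold takes the clock from $t$ to at most $e^{D/\gamma}t+1+J$. Exploration therefore ends at a round

$$\tau\le m^d(J+1)\exp\big(C(q^{d-1}+\log q)\big).$$

Let $\chi$ be the largest error among the node averages. Then $\mathbb E\chi\le C\sqrt{(\log m)/J}$.

Fit a polynomial $\hat Q$ to these averages, as specified below. Let $\hat s$ minimize $\hat Q$ on the cube, and play $r_t=\hat x=\Phi(\hat s)$ for all $t>\tau$. By (1), $|x_t-\hat x|\le2(\tau/t)^\gamma$. Moreover,

$$R_T\le2\tau+2T\|\hat Q-f\circ\Phi\|_\infty+\sum_{t>\tau}|f(x_t)-f(\hat x)|.\tag{10}$$

**SE kernel.** Take $J=\lceil T^{2/3}\rceil$ and $q=\lceil(\log T/\log\log T)^{1/d}\rceil$. Let $j$ be the least integer with $m=q2^j\ge C'\log T/\log\log T$, where $C'$ is large.

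By App. B.1, $f\circ\Phi$ lies within $1/T$ of a polynomial of degree less than $m$ in each variable. Let $\hat Q$ be the tensor-product interpolant of the node averages. Lemma C.1(a) gives

$$\|\hat Q-f\circ\Phi\|_\infty\le2\big(m^34^{dm/q}\big)^d(\chi+1/T).$$

Since $f$ is Lipschitz and $\gamma\ge1$, the last term of (10) is $O(\tau\log T)$. Using $m/q=O(q^{d-1})$, we obtain

$$\mathbb ER_T\le T^{2/3}(\log T)^C\exp(Cq^{d-1}).$$

This is $T^{2/3+o(1)}$ for every $d\ge1$, and it matches the refined lower bound for $d\ge3$.

**Matérn kernel.** Take $j=0$, $J=\lceil T^{1/4}\rceil$ and $q=\lfloor c(\log T)^{1/(d-1)}\rfloor$. For small $c$, we have $\tau\le\sqrt T$.

Among polynomials of degree at most $q/2$ in each variable, let $\hat Q$ minimize the largest deviation from the node averages. By Ehlich and Zeller (1964), a univariate polynomial of degree at most $q/2$ is bounded on $[-1,1]$ by $\sqrt2$ times its largest absolute value at the zeros of $\mathsf T_q$. Applying this in each variable, together with Jackson's theorem, gives

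$$\|\hat Q-f\circ\Phi\|_\infty\le C(q^{-\nu}+\chi).$$

Hölder continuity bounds the last term of (10) by $O(T^{1-c'})$ for some $c'>0$. Hence

$$\mathbb ER_T=O(Tq^{-\nu})=O\big(T/(\log T)^{\nu/(n-2)}\big).\qquad∎$$
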